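# An Inertial Regularization Method for Bilevel Variational Inequalities and Fixed Point Problems with a Known Growth Bound on the Feasible Set Only

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega$ be the nonempty set of common solutions of a monotone Lipschitz variational inequality and a nonexpansive fixed point problem in a real Hilbert space. Let $\Gamma\neq\emptyset$ be the solution set of the variational inequality of an operator $F$ over $\Omega$. We construct an inertial regularization method that converges strongly to the point $p^*=P_\Gamma f(p^*)$. Apart from continuity at the points of $\Omega$, our hypotheses on $F$ and $f$ concern only their restrictions to $\Omega$. There, $f$ is a contraction with a known coefficient, and $F$ is bounded on bounded sets and satisfies a growth inequality with a known modulus. The operator $F$ need not be monotone or Lipschitz, $\Gamma$ need not be a singleton, and no error bound is assumed for $\Omega$. We also prove that, in infinite dimensions, no deterministic method can achieve this without information on the modulus.

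**Keywords.** Bilevel variational inequality; Fixed point; Inertial method; Regularization; Strong convergence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For an operator $A$, we write $VI(A,C)$ for the set of $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Given a monotone Lipschitz operator $A$, a nonexpansive mapping $S$ and two further mappings $F,f:H\to H$, put
$$\Omega=VI(A,C)\cap \operatorname{Fix}(S),\qquad \Gamma=VI(F,\Omega).$$
We study the problem
$$\text{find } p^*\in\Gamma \text{ such that } p^*=P_\Gamma f(p^*). \tag{1.1}$$

Special cases are solved by Moudafi's viscosity method [16] and Yamada's hybrid steepest descent method [22]. For strongly monotone Lipschitz $F$, Maingé [14] combined such steps with the extragradient method, and Hieu, Anh and Muu [11] worked with the regularized operator $A+\alpha F$. In 2022, Akutsah *et al.* [1] proposed the scheme
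$$\begin{cases}
w_n=x_n+\theta_n(S_nx_n-S_nx_{n-1}),\\
z_n=P_C(w_n-\lambda_n(Aw_n+\alpha_nFw_n)),\\
u_n=\gamma_nw_n+(1-\gamma_n)P_{T_n}(w_n-\lambda_n(Az_n+\alpha_nFw_n)),\\
x_{n+1}=\beta_nf(x_n)+\eta_nx_n+\delta_nSu_n,
\end{cases} \tag{1.2}$$
with nonexpansive mappings $S_n$, half-spaces $T_n\supset C$ and self-adaptive stepsizes. Their Theorem 4.3 asserts strong convergence to the solution of (1.1). (A relation between $\alpha_n$ and $\beta_n$ has to be added; see Example 5.3.) It assumes that $F$ is strongly monotone and Lipschitz with constant less than $2$ on $H$, and that $f$ is a contraction on $H$. It also assumes that $S$ fixes the solutions of the bilevel problem over $VI(A,C)$ and of its regularization. Under these hypotheses $\Gamma$ is a single point, so $f$ selects nothing.

Results for more general $F$ usually rely on finite dimension, as in [5], or on regularity of the lower level. Maingé and Moudafi [15] use an error bound for the fixed point set. Conditions of Attouch–Czarnecki type [4] underlie the weak convergence result of Dvurechensky *et al.* [8] and the strong convergence result of Qu, Peypouquet and Staudigl [19]. Gap estimates for monotone $F$ are given in [2, 8, 20]. Samadi and Yousefian [20] also treat nonconvex objectives over a weakly sharp solution set.

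Problem (1.1) involves only the values of $F$ and $f$ on $\Omega$. We ask whether it can be solved under hypotheses on these values, with no regularity of the lower level. The obstacle is that, in infinite dimensions, a point with very small residuals may be far from $\Omega$. Even if $F$ is monotone on $H$ and strongly monotone on $\Omega$, the exact regularized solutions may stay away from $p^*$ (Example 5.1).

We prove two results.

1. **Strong convergence (Theorem 4.5).** Let $F$ and $f$ be continuous at the points of $\Omega$. On $\Omega$, let $f$ be a $\kappa$-contraction, and let $F$ be bounded on bounded sets and satisfy the growth inequality (3.1) with modulus $\psi$. If $\Gamma\ne\emptyset$, then Algorithm 3.2, which is given $\psi$ and $\kappa$, converges strongly to $p^*$. Every problem admitted in [1] satisfies these hypotheses for suitable $\psi$ and $\kappa$. To our knowledge, the result is new even when $F$ is Lipschitz on $H$ and strongly monotone on $\Omega$.

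2. **The modulus must be supplied (Theorem 4.8).** Let $\dim H=\infty$. Every deterministic method that converges strongly for all strongly monotone Lipschitz $F$, without being told the modulus, fails on a convex quadratic problem for which (3.1) holds with every $\psi$. So no sharper analysis of such methods can yield Theorem 4.5.

Several ingredients are borrowed. Our basic step combines the subgradient extragradient method [7], Halpern's anchoring [10], and the inertial term and stepsize rule of [1]. Inner approximations of the projection onto a solution set appear in [3, 20], and our upper-level step is of Polyak's type [18]. We avoid any accuracy requirement on the projections by truncating increments. This device comes from the classical proof that uniform limits of Baire class one functions are of class one, and it is related to Lepskii's principle [13]. Theorem 4.8 uses a resisting oracle [17] and a stagewise construction of the kind used in [6].

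Section 2 lists the facts we need, and Section 3 states the algorithm. Section 4 contains the proofs, Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $d(x,D)$ for the distance from $x$ to $D$, and $B(c,s)$ for the closed ball with center $c$ and radius $s$. For $x,y\in H$ and $t\in[0,1]$,
$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle, \tag{2.1}$$
$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2. \tag{2.2}$$

Let $D$ be nonempty, closed and convex. The projection $P_D$ is nonexpansive, and for $x\in H$ and $y\in D$,
$$\langle x-P_Dx,y-P_Dx\rangle\le0,\qquad \|P_Dx-y\|^2\le\|x-y\|^2-\|x-P_Dx\|^2. \tag{2.3}$$
For $s>0$, the point
$$P_{B(c,s)}y=c+\frac{s}{\max\{s,\|y-c\|\}}(y-c) \tag{2.4}$$
depends continuously on $(c,s,y)$.

**Lemma 2.1.** [12, Chapter III] *Let $G:D\to H$ be continuous. If $p\in D$ and $\langle Gx,x-p\rangle\ge0$ for all $x\in D$, then $p\in VI(G,D)$. If $G$ is monotone, the converse holds, and $VI(G,D)$ is closed and convex. If $G$ is strongly monotone, $VI(G,D)$ is a singleton.*

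**Lemma 2.2.** [9] *Let $S:H\to H$ be nonexpansive. Then $\operatorname{Fix}(S)$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.*

## 3. The Algorithm

**Assumption 3.1.**

*Condition A.*

1. $A:H\to H$ is monotone and $L$-Lipschitz, $S,S_n:H\to H$ are nonexpansive, and $\Omega\ne\emptyset$.
2. $F,f:H\to H$ are continuous at every point of $\Omega$, and $F$ is bounded on bounded subsets of $\Omega$.
3. $\|f(x)-f(y)\|\le\kappa\|x-y\|$ for all $x,y\in\Omega$, where $\kappa\in[0,1)$.
4. $\Gamma\neq\emptyset$, and $\psi$ is an increasing bijection of $[0,\infty)$ such that
$$\langle Fx,x-p\rangle\ge d(x,\Gamma)\,\psi(d(x,\Gamma))\qquad\forall x\in\Omega,\ p\in\Gamma. \tag{3.1}$$

*Condition B.*

1. $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Also $\varepsilon_n\ge0$ and $\varepsilon_n/\alpha_n\to0$.
2. $\delta,\mu\in(0,1)$, $\lambda_1>0$, $\zeta_j\ge0$ and $\sum\zeta_j<\infty$.
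3. $\{K_n\}$ is a nondecreasing sequence of positive integers with $K_n\to\infty$.

By Lemmas 2.1 and 2.2, $\Omega$ is closed and convex. By (3.1) and Lemma 2.1,
$$\Gamma=\{p\in\Omega:\langle Fx,x-p\rangle\ge0\ \ \forall x\in\Omega\},$$
so $\Gamma$ is closed and convex too. Thus $P_\Gamma f$ is a contraction of $\Gamma$, and (1.1) has a unique solution $p^*$.

The algorithm has two building blocks. The first is a **basic step**, which does not involve $F$ or $f$. Basic steps are numbered $j=1,2,\dots$ in order of execution. Suppose that step $j$ is made during iteration $n$, from a pair $(v^-,v)$ and with an anchor $a\in H$. Choose $\theta\ge0$ with $\theta\|v-v^-\|\le\varepsilon_n$, and compute
$$\begin{cases}
w=(1-\alpha_n)v+\alpha_na+\theta(S_nv-S_nv^-),\\
z=P_C(w-\lambda_jAw),\\
q=P_T(w-\lambda_jAz),\quad T=\{x:\langle w-\lambda_jAw-z,x-z\rangle\le0\},\\
v^+=(1-\delta)q+\delta Sq.
\end{cases} \tag{3.2}$$
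The result of the step is $v^+$, and the next stepsize is
$$\lambda_{j+1}=\begin{cases}\min\left\{\dfrac{\mu(\|w-z\|^2+\|q-z\|^2)}{2\langle Aw-Az,q-z\rangle},\ \lambda_j+\zeta_j\right\},&\text{if }\langle Aw-Az,q-z\rangle>0,\\[2mm] \lambda_j+\zeta_j,&\text{otherwise.}\end{cases}$$

The second block produces anchors and radii. For $y\in H$ and $R>0$, put
$$M=\|y-f(y)\|+2R,\qquad \tau=\frac{(1-\kappa)R^2}{8M},\qquad N=\|Fy\|+\psi(\tau),$$
$$\ell=\frac{\tau\psi(\tau)}{N},\qquad g=Fy+\frac{\psi(\tau)}{M}(y-f(y)).$$
Then
$$\|g\|\le N,\qquad 0<\ell\le\tau\le R/16. \tag{3.3}$$
Define
$$\Phi(y,R)=y-\frac{\ell}{N}g,\qquad \rho(y,R)=\sqrt{R^2-\ell^2},\qquad \rho_0(y)=1+\frac{\psi^{-1}(\|Fy\|)+\|y-f(y)\|}{1-\kappa}. \tag{3.4}$$
These expressions are continuous functions of $(y,Fy,f(y),R)$, and $0<\rho(y,R)<R$.

**Algorithm 3.2.** Choose $x_0\in H$. In iteration $n\ge1$, set $a_{n,1}=x_0$ and perform Steps 1–3 for the levels $k=1,\dots,K_n$ in turn.

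**Step 1.** Let $y_{n,k}$ be the result of one basic step from $(y_{n-2,k},y_{n-1,k})$ with anchor $a_{n,k}$. If level $k$ is being used for the first time, take $y_{n-2,k}=y_{n-1,k}=a_{n,k}$.

**Step 2.** If $k=1$, set $R_{n,1}=\rho_0(y_{n,1})$ and $c_{n,1}=y_{n,1}$. Otherwise set
$$c_{n,k}=P_{B(c_{n,k-1},\,6(R_{n,k-1}-R_{n,k}))}\,y_{n,k}.$$

**Step 3.** Set $a_{n,k+1}=\Phi(y_{n,k},R_{n,k})$ and $R_{n,k+1}=\rho(y_{n,k},R_{n,k})$.

The output of iteration $n$ is $x_n=c_{n,K_n}$.

**Remark 3.3.**

1. If $F$ is continuous and $\gamma$-strongly monotone on $\Omega$, then $\Gamma$ is a singleton and (3.1) holds with $\psi(t)=\gamma t$. This covers the problems of [1]. The point sought there lies in $\Gamma$, so it equals $p^*$.
2. Let $F=\nabla h$, where $h$ is convex on $\Omega$ and attains its minimum over $\Omega$. Suppose that $h(x)-\min_\Omega h\ge\gamma\, d(x,\Gamma)^r$ on $\Omega$, with $\gamma>0$ and $r>1$. Since $\langle Fx,x-p\rangle\ge h(x)-h(p)$, inequality (3.1) holds with $\psi(t)=\gamma t^{r-1}$. Here $\Gamma$ may be large, and $h$ may be nonconvex outside $\Omega$.
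3. The constant $L$ is not needed. In contrast with (1.2), $\psi$ and $\kappa$ are needed.
4. Iteration $n$ makes $K_n$ basic steps and stores $O(K_n)$ vectors. No relation between $K_n$ and $\alpha_n$ is imposed, so $K_n$ may grow arbitrarily slowly. Corollary 4.6 gives a variant with fixed storage.

## 4. Convergence Analysis

Assumption 3.1 is in force in the four lemmas below. The first two concern basic steps.

**Lemma 4.1.** *The sequence $\{\lambda_j\}$ has a positive limit. There is $\nu>0$ such that all but finitely many basic steps satisfy*
$$\|v^+-p\|^2\le\|w-p\|^2-\nu\Delta\qquad\forall p\in\Omega, \tag{4.1}$$
*where $\Delta=\|w-z\|^2+\|q-z\|^2+\|q-Sq\|^2$.*

*Proof.* Since $2\langle Aw-Az,q-z\rangle\le L(\|w-z\|^2+\|q-z\|^2)$, we have
$$\min\{\lambda_j,\mu/L\}\le\lambda_{j+1}\le\lambda_j+\zeta_j.$$
So $\lambda_j\ge\min\{\lambda_1,\mu/L\}$, and $\lambda_j+\sum_{i\ge j}\zeta_i$ is nonincreasing. This proves the first assertion.

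Let $p\in\Omega$. By (2.3), $p\in C\subset T$, and by monotonicity, $\langle Az,z-p\rangle\ge0$. Using (2.3) again,
$$\begin{aligned}\|q-p\|^2&\le\|w-p\|^2-\|w-q\|^2-2\lambda_j\langle Az,q-p\rangle\\
&\le\|w-p\|^2-\|w-z\|^2-\|q-z\|^2+2\langle w-\lambda_jAz-z,q-z\rangle.\end{aligned}$$
Because $q\in T$, the last term is at most
$$2\lambda_j\langle Aw-Az,q-z\rangle\le\frac{\mu\lambda_j}{\lambda_{j+1}}\left(\|w-z\|^2+\|q-z\|^2\right).$$
For large $j$, we have $\mu\lambda_j/\lambda_{j+1}\le(1+\mu)/2$. Finally, (2.2) gives
$$\|v^+-p\|^2\le\|q-p\|^2-\delta(1-\delta)\|q-Sq\|^2.$$
Hence (4.1) holds with $\nu=\min\{(1-\mu)/2,\ \delta(1-\delta)\}$. $\square$

In every basic step we can write
$$w=(1-\alpha_n)v+\alpha_ne,\qquad\text{where }\ \|e-a\|\le\varepsilon_n/\alpha_n. \tag{4.2}$$

**Lemma 4.2.** *Let $\bar a\in H$, $p=P_\Omega\bar a$ and $r,\epsilon>0$. There exist $\eta>0$ and $n_0$ such that every basic step made in an iteration $n\ge n_0$, with $\|a-\bar a\|\le\eta$ and $\|v-p\|\le r$, satisfies*
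$$\|v^+-p\|^2\le(1-\alpha_n)\|v-p\|^2+\alpha_n\epsilon. \tag{4.3}$$

*Proof.* By (2.1), (4.1) and (4.2), for large $n$,
$$\|v^+-p\|^2\le(1-\alpha_n)\|v-p\|^2+2\alpha_n\langle e-p,w-p\rangle-\nu\Delta.$$
If the lemma is false, there is a sequence of basic steps along which $n\to\infty$, $a\to\bar a$, $\|v-p\|\le r$ and
$$2\langle e-p,w-p\rangle>\epsilon+\nu\Delta/\alpha_n. \tag{4.4}$$
Along this sequence $e\to\bar a$ and $w$ is bounded, so (4.4) forces $\Delta\to0$. After passing to a subsequence, $w$, $z$ and $q$ converge weakly to the same point $\bar w\in C$. By Lemma 2.2, $S\bar w=\bar w$.

For $x\in C$, (2.3) gives $\lambda_j\langle Aw,x-z\rangle\ge\langle w-z,x-z\rangle$. Therefore
$$\langle Ax,x-z\rangle\ge\langle Az,x-z\rangle\ge-(L+1/\lambda_j)\|w-z\|\|x-z\|.$$
In the limit, $\langle Ax,x-\bar w\rangle\ge0$, so $\bar w\in\Omega$ by Lemma 2.1. Now (4.4) yields $2\langle\bar a-p,\bar w-p\rangle\ge\epsilon$, which contradicts (2.3). $\square$

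We next consider the recursion obtained from Algorithm 3.2 by replacing Step 1 with an exact projection. It is used only in the analysis. Let $a_1=x_0$, $y_k=P_\Omega a_k$, $R_1=\rho_0(y_1)$, $c_1=y_1$, and
$$a_{k+1}=\Phi(y_k,R_k),\qquad R_{k+1}=\rho(y_k,R_k),\qquad c_{k+1}=P_{B(c_k,\,6(R_k-R_{k+1}))}\,y_{k+1}.$$

**Lemma 4.3.** *For every $k$, we have $\|y_k-p^*\|\le R_k$ and $\|c_k-p^*\|\le2R_k$. Moreover, $R_k\to0$.*

*Proof.* Taking $x=y_1$ and $p=P_\Gamma y_1$ in (3.1) gives $d(y_1,\Gamma)\le\psi^{-1}(\|Fy_1\|)$. Also,
$$\begin{aligned}\|y_1-p^*\|&\le d(y_1,\Gamma)+\|P_\Gamma y_1-P_\Gamma f(p^*)\|\\&\le d(y_1,\Gamma)+\|y_1-f(y_1)\|+\kappa\|y_1-p^*\|.\end{aligned}$$
Hence $\|y_1-p^*\|\le R_1$.

Suppose that $y=y_k$ and $R=R_k$ satisfy $\|y-p^*\|\le R$, and let $M,\tau,N,\ell,g$ be as in Section 3. Since $P_\Omega$ is nonexpansive and fixes $p^*$, the first assertion follows by induction once we show that
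$$\|\Phi(y,R)-p^*\|^2\le R^2-\ell^2. \tag{4.5}$$
If $\|y-p^*\|<R/2$, then (3.3) gives $\|\Phi(y,R)-p^*\|\le9R/16$ and $R^2-\ell^2\ge255R^2/256$. So (4.5) holds.

Now let $\|y-p^*\|\ge R/2$, and put $G=I-f$ and $d=d(y,\Gamma)$. As $y,p^*\in\Omega$, Condition A(3) gives $\|Gp^*\|\le\|Gy\|+2R=M$ and
$$\langle Gy-Gp^*,y-p^*\rangle\ge(1-\kappa)R^2/4=2M\tau.$$
By (1.1) and (2.3), $\langle Gp^*,P_\Gamma y-p^*\rangle\ge0$, so $\langle Gp^*,y-p^*\rangle\ge-Md$. Combining these estimates with (3.1), we obtain
$$\langle g,y-p^*\rangle\ge d\psi(d)+\psi(\tau)(2\tau-d)\ge\tau\psi(\tau)=N\ell.$$
The second inequality is clear if $d\le\tau$, and follows from $\psi(d)\ge\psi(\tau)$ otherwise. Since $\|g\|\le N$,
$$\|\Phi(y,R)-p^*\|^2\le R^2-2\ell^2+\ell^2,$$
which is (4.5).

Next we show that $R_k\to0$. All $y_k$ lie in $\Omega\cap B(p^*,R_1)$, so the corresponding numbers $M_k$ and $N_k$ are bounded above. If $\inf R_k>0$, then $\inf\tau_k>0$, and hence $\inf\ell_k>0$. This is impossible, because $\sum\ell_k^2\le R_1^2$. As $\{R_k\}$ is decreasing, $R_k\to0$.

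It remains to bound $c_k$, and the case $k=1$ is clear. Suppose that $D=\|c_k-p^*\|\le2R_k$. By (2.4), $c_{k+1}=(1-t)c_k+ty_{k+1}$ with $t\in(0,1]$, so
$$\|c_{k+1}-p^*\|\le(1-t)D+tR_{k+1}.$$
If $t=1$ or $D\le2R_{k+1}$, the right side is at most $2R_{k+1}$. Otherwise,
$$6(R_k-R_{k+1})=t\|y_{k+1}-c_k\|\le t(D+R_{k+1})\le3t(D-R_{k+1}).$$
In that case $\|c_{k+1}-p^*\|\le D-2(R_k-R_{k+1})\le2R_{k+1}$ as well. $\square$

**Lemma 4.4.** *For each fixed $k$, we have $y_{n,k}\to y_k$, $R_{n,k}\to R_k$ and $c_{n,k}\to c_k$ as $n\to\infty$.*

*Proof.* We first prove the implication
$$a_{n,k}\to a_k\quad\Longrightarrow\quad y_{n,k}\to P_\Omega a_k=y_k. \tag{4.6}$$
Let $s_n=\|y_{n,k}-y_k\|$. By (4.1) and (4.2), for large $n$,
$$s_n\le\max\{s_{n-1},\ \|a_{n,k}-y_k\|+\varepsilon_n/\alpha_n\}.$$
So $\{s_n\}$ is bounded. Given $\epsilon>0$, Lemma 4.2 yields $s_n^2-\epsilon\le(1-\alpha_n)(s_{n-1}^2-\epsilon)$ for large $n$. Since $\sum\alpha_n=\infty$, it follows that $\limsup s_n^2\le\epsilon$. This proves (4.6).

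We now use induction on $k$. As $a_{n,1}=a_1$, we have $c_{n,1}=y_{n,1}\to y_1$. The mappings $F$ and $f$ are continuous at $y_1\in\Omega$, so $R_{n,1}\to R_1$.

Suppose that the lemma holds at level $k$. Continuity of $F$ and $f$ at $y_k\in\Omega$ gives $a_{n,k+1}\to a_{k+1}$ and $R_{n,k+1}\to R_{k+1}$. Then $y_{n,k+1}\to y_{k+1}$ by (4.6), and $c_{n,k+1}\to c_{k+1}$ by (2.4). $\square$

Lemma 4.4 gives no uniformity in $k$, so it says nothing about the last level $K_n$. Step 2 compensates by limiting the total influence of all levels beyond a given one.

**Theorem 4.5.** *Under Assumption 3.1, the sequence $\{x_n\}$ generated by Algorithm 3.2 converges strongly to the unique point $p^*\in\Gamma$ with $p^*=P_\Gamma f(p^*)$.*

*Proof.* Fix $m$. Whenever $K_n\ge m$, Step 2 gives
$$\|x_n-c_{n,m}\|\le6\sum_{k=m}^{K_n-1}(R_{n,k}-R_{n,k+1})\le6R_{n,m}.$$
This holds whatever the points $y_{n,k}$ with $k>m$ may be. By Lemmas 4.4 and 4.3,
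$$\limsup_{n\to\infty}\|x_n-p^*\|\le6R_m+\|c_m-p^*\|\le8R_m.$$
Letting $m\to\infty$ completes the proof. $\square$

The growing storage can be exchanged for recomputation.

**Corollary 4.6.** *Let Assumption 3.1 hold, and let $J_n$ be positive integers with $J_n\alpha_n\to\infty$. In Step 1, let $y_{n,k}$ instead be the result of $J_n$ successive basic steps with anchor $a_{n,k}$, started from $(a_{n,k},a_{n,k})$. The resulting method stores a fixed number of vectors, and $x_n\to p^*$.*

*Proof.* Each level now needs only the output of the preceding level, which gives the assertion on storage. Lemmas 4.1–4.3 are unaffected, so it suffices to check (4.6).

Apply Lemma 4.2 with $\bar a=a_k$, $r=\|a_k-y_k\|+1$ and $0<\epsilon\le1$. For large $n$, the starting point lies in $B(y_k,r)$, and (4.3) keeps all $J_n$ steps in this ball. Iterating (4.3) gives
$$\|y_{n,k}-y_k\|^2\le r^2\exp(-J_n\alpha_n)+\epsilon.$$
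This proves (4.6). $\square$

The growth inequality can also be replaced by a residual error bound on $\Omega$, which suits operators with a skew part.

**Corollary 4.7.** *In Assumption 3.1, replace Condition A(4) by the following: $\Gamma\ne\emptyset$, $F$ is monotone and $L_F$-Lipschitz on $\Omega$, and*
$$\|x-P_\Omega(x-tFx)\|^2\ge2\,d(x,\Gamma)\,\psi(d(x,\Gamma))\qquad\forall x\in\Omega,$$
*for a given $t\in(0,1/(2L_F)]$ and a given increasing bijection $\psi$ of $[0,\infty)$. At each level, generate a second sequence $y'_{n,k}$ as in Step 1, with anchor $y_{n,k}-tFy_{n,k}$. In Steps 2 and 3, replace $Fy_{n,k}$ by*
$$y_{n,k}-y'_{n,k}-t(Fy_{n,k}-Fy'_{n,k}). \tag{4.7}$$
*Then $x_n\to p^*=P_\Gamma f(p^*)$.*

*Proof.* By Lemma 2.1, $\Gamma$ is closed and convex. For $x\in\Omega$, let $x'=P_\Omega(x-tFx)$ and $\tilde Fx=x-x'-t(Fx-Fx')$. This is the direction used by Solodov and Tseng [21]. For $p\in\Gamma$,
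$$\langle\tilde Fx,x'-p\rangle=\langle x-tFx-x',x'-p\rangle+t\langle Fx',x'-p\rangle\ge0,$$
while $\langle\tilde Fx,x-x'\rangle\ge\frac12\|x-x'\|^2$. So $\tilde F$ satisfies (3.1) with the same set $\Gamma$, and it is bounded on bounded subsets of $\Omega$. The proof of Lemma 4.3 uses no other property of the operator, so it applies to $\tilde F$.

In the induction of Lemma 4.4, once $y_{n,k}\to y_k$, the second anchors converge to $y_k-tFy_k$. The proof of (4.6) gives $y'_{n,k}\to P_\Omega(y_k-tFy_k)$. Hence (4.7) converges to $\tilde Fy_k$, and the induction goes through. The proof of Theorem 4.5 is unchanged. $\square$

We now show that information on $\psi$ is indispensable. Let $\dim H=\infty$, $S=I$ and $f=0$, and fix either $C=H$ or $C=B(0,2)$.

A *deterministic method* produces test points $v_n$ and approximations $x_n$ that are arbitrary functions of the earlier answers $(Av_i,Fv_i)_{i<n}$. Every deterministic algorithm that makes finitely many evaluations per iteration can be written in this way. We call $(A,F)$ a *quadratic pair* if $Fx=Qx-u$ with $\|u\|=1$, and $A$ and $Q$ are self-adjoint linear operators with $0\le A\le2I$ and $0\le Q\le I$.

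**Theorem 4.8.** *In this setting, suppose that a deterministic method converges strongly to the solution of (1.1) for every quadratic pair in which $F$ is strongly monotone on $H$. Then there is a quadratic pair with $\Omega=\{0\}$ for which $\limsup\|x_n\|\ge1/2$. If $C=H$, the pair can be chosen so that $\{x_n\}$ is unbounded.*

*In particular, no deterministic method converges strongly to the solution of every problem that satisfies Condition A with $\psi(t)=\gamma t$ for some unspecified $\gamma>0$.*

*Proof.* Take numbers $h_i>0$ and $\sigma_i\in(0,1]$ with $h_1=\sigma_1=1$, and an orthonormal sequence $\{u_i\}$. Let $P$ be the projection onto $\{u_1,u_2,\dots\}^\perp$, and put
$$b_i=\frac{h_{i+1}u_i-h_iu_{i+1}}{\sqrt{h_i^2+h_{i+1}^2}},$$
$$Ax=Px+\sum_i\langle x,b_i\rangle b_i,\qquad Fx=Px+\sum_i\sigma_i\langle x,u_i\rangle u_i-u_1. \tag{4.8}$$
The $b_i$ with odd indices are orthonormal, as are those with even indices, and $Pb_i=0$. So $(A,F)$ is a quadratic pair.

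As $0\in C$ and $A\ge0$, we have $\Omega=C\cap\ker A$. Moreover, $x\in\ker A$ exactly when $Px=0$ and $(\langle x,u_i\rangle)_i$ is a multiple of $(h_i)_i$. There are two cases.

- If $\sum h_i^2=\infty$, then $\Omega=\{0\}$.
- If $\sum h_i^2<\infty$, put $h=\sum h_iu_i$ and $p=h/\sum\sigma_ih_i^2$. Then $\Omega=C\cap\mathbb Rh$ and $\langle Fp,h\rangle=0$. So $p$ is the solution of (1.1), provided that $p\in C$.

For given $(h_i,\sigma_i)_{i\ge1}$, we choose the $u_i$ while the method runs. Fix a unit vector $u_1$. Once $v_n$ is known, choose by a fixed rule a unit vector $u_{n+1}$ orthogonal to $u_1,\dots,u_n,v_1,\dots,v_n$. Then $v_n\perp u_i$ for all $i>n$. Hence
$$Pv_n=v_n-\sum_{i\le n}\langle v_n,u_i\rangle u_i,$$
and for $x=v_n$ both sums in (4.8) stop at $i=n$. The answers at $v_n$ therefore involve only $u_i,h_i,\sigma_i$ with $i\le n+1$. This shows that the construction is consistent, and that
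$$x_n\ \text{ depends only on }\ (h_i,\sigma_i)_{i\le n}. \tag{4.9}$$

We now choose the numbers in stages, starting with $m=1$. Suppose that they have been fixed for $i\le m$. For $s\ge2$, consider the continuation
$$h_{m+i}=\sqrt3\,s\,2^{-i},\qquad \sigma_{m+i}=1/s\qquad(i\ge1).$$
For this continuation, $F$ is strongly monotone on $H$, $h_{m+1}\ge1$, and
$$\|p\|=\frac{\left(\sum_{i\le m}h_i^2+s^2\right)^{1/2}}{\sum_{i\le m}\sigma_ih_i^2+s}\to1\qquad\text{as }s\to\infty.$$
Choose $s$ so that $1/2<\|p\|<2$. By hypothesis the method converges to $p$, so $\|x_{m'}\|\ge1/2$ for some $m'>m$. Fix the numbers with indices up to $m'$, discard the rest, and repeat with $m'$ in place of $m$.

The resulting sequence has $h_i\ge1$ infinitely often, so $\Omega=\{0\}$. By (4.9), the run on the resulting pair still satisfies $\|x_{m'}\|\ge1/2$ at the end of every stage.

If $C=H$, use $\sigma_{m+i}=1/s^2$ instead. Then $\|p\|\to\infty$ as $s\to\infty$, and each stage can be ended with $\|x_{m'}\|\ge m$.

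The last assertion follows because both kinds of pairs satisfy Condition A with a linear $\psi$. For strongly monotone $F$ this is Remark 3.3(1), and for $\Omega=\{0\}$ inequality (3.1) holds with every $\psi$. $\square$

**Remark 4.9.** Continuity of $F$ at the points of $\Omega$ cannot be weakened to continuity of $F|_\Omega$, even if $\psi$ is known. Given a deterministic method, use the construction above with $C=H$, $h_i=2^{1-i}$ and $\sigma_i=1$. Then $Fx=x-u_1$, and no test point lies in $\Omega\setminus\{0\}$. Redefining $Fx=2x-u_1$ for $x\in\Omega$ changes no answer, but it halves the nonzero solution. Both operators are Lipschitz and $1$-strongly monotone on $\Omega$, and the method fails for at least one of them.

## 5. Examples

The following examples are computed exactly; we report no numerical tests.

**Example 5.1.** *The regularized solutions need not converge strongly to $p^*$.* Let $H=L_2(-1,1)$, $C=B(0,1)$, $S=I$ and $f=0$. Define
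$$(Ax)(t)=\max\{t,0\}^2x(t),\qquad (Fx)(t)=m(t)x(t)-1,$$
where $m(t)=2$ for $t\le0$ and $m(t)=t$ for $t>0$. Then $\Omega$ consists of the functions in $C$ that vanish on $(0,1)$. The operator $F$ is $2$-strongly monotone on $\Omega$, and $p^*=\frac12\chi_{(-1,0)}$. Theorem 4.5 applies with $\psi(t)=2t$ and $\kappa=0$.

For $\alpha>0$, the operator $A+\alpha F$ is continuous and strictly monotone, so it has a unique solution $p_\alpha$ on the bounded set $C$. If $\|p_\alpha\|<1$, then $(A+\alpha F)p_\alpha=0$. This gives $p_\alpha(t)=\alpha/(t^2+\alpha t)$ on $(0,1)$, which is not square integrable. Hence $\|p_\alpha\|=1$, and $\|p_\alpha-p^*\|\ge1/2$ for every $\alpha>0$. The property $p_\alpha\to p^*$, on which the analyses in [1, 11] rest, fails here.

**Example 5.2.** *An indefinite objective with an ill-posed constraint.* Let $E$ be a bounded linear operator from $H$ into a Hilbert space, and suppose that $Ex=b$ is solvable. With $C=H$, $S=I$ and $Ax=E^*(Ex-b)$, we have $\Omega=\{x:Ex=b\}$.

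Let $F=\nabla h$ with $h(x)=\frac12\langle Qx,x\rangle-\langle u,x\rangle$, where $Q$ is bounded, self-adjoint and possibly indefinite. Suppose that $h$ has a minimizer on $\Omega$. Suppose also that the compression $Q_0$ of $Q$ to $\ker E$ has spectrum in $\{0\}\cup[\gamma,\infty)$ for a known $\gamma>0$. For $p\in\Gamma$ and $x\in\Omega$, we then have $\Gamma=p+\ker Q_0$ and
$$\langle Fx,x-p\rangle=\langle Q_0(x-p),x-p\rangle\ge\gamma\,d(x,\Gamma)^2.$$
With $f=0$, Algorithm 3.2 converges strongly to the constrained minimizer of least norm. We need neither a closed range of $E$, nor a Lagrange multiplier, nor positivity of $Q+cE^*E$ for some $c$.

**Example 5.3.** *The statement of [1, Theorem 4.3] needs a further condition.* In (1.2), let $H=C=\mathbb R$, $A=0$, $S=F=I$, $S_n=0$ and $f\equiv1$. These data satisfy the assumptions of [1], and $\Gamma=\{0\}$. Since $\beta_n+\eta_n+\delta_n=1$,
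$$x_{n+1}-1=(1-\beta_n-\omega_n)(x_n-1)-\omega_n,\qquad \omega_n=\delta_n(1-\gamma_n)\lambda_n\alpha_n.$$
The choice $\alpha_n=\beta_n^2=1/(n+9)$ is allowed in [1]. It gives $\omega_n=o(\beta_n)$, so $x_n\to1\notin\Gamma$. In Algorithm 3.2, the relative weight of $F$ and $I-f$ is set by the factor $\psi(\tau)/M$, and this conflict does not arise.

## 6. Conclusion

We obtained strong convergence to $p^*=P_\Gamma f(p^*)$ without global monotonicity or Lipschitz continuity of $F$, and without an error bound for the lower level. For $F$ and $f$ continuous at the points of $\Omega$, it is enough that, on $\Omega$, $f$ is a contraction with a known coefficient and $F$ is bounded on bounded sets with a known growth modulus. In infinite dimensions, deterministic methods can dispense neither with information on the modulus nor with the continuity requirement on $F$. The theorem is qualitative: we claim no rate of convergence, and the constants in the algorithm have not been tuned.
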